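# The Critical Exponent of Complex $l_p$ Norm Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over the reals, the $l_p$ norm with $0<p<1$ is minimized under $I$ linear constraints by vectors with at most $I$ nonzero entries. Over the complex numbers, this is guaranteed only for small $p$. For $N=I+1$ unknowns, Vincent conjectured that the critical exponent is given by the regular $N$-gon. We prove this conjecture for $N=3$ and disprove it for $N=22$ and for all sufficiently large $N$. We show that the true critical exponent equals $(8\log N-8\log\log N+O(1))/N$, whereas the conjectured one is at least of order $N^{-1/2}$. The same exponent governs any number of unknowns larger than $I$.

## 1 Introduction

The separation of $J$ sources from $I<J$ mixture channels under a generalized Gaussian prior leads, in each time-frequency bin, to the problem

$$\min_{\mathbf S\in\mathbb C^J}\ \sum_{j=1}^J|S_j|^p\quad\text{subject to}\quad \mathbf{AS}=\mathbf X, \tag{1}$$

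where $\mathbf A\in\mathbb C^{I\times J}$ and $\mathbf X$ lies in the range of $\mathbf A$ [1]. We assume throughout that $0<p<1$. A feasible vector is called *basic* if the columns of $\mathbf A$ indexed by its support are linearly independent. Such a vector has at most $I$ nonzero entries.

The real version of (1) can be solved by enumerating the basic vectors, although it is NP-hard in general [2]. With complex data, enumeration may miss the minimum, as observed for $p=1$ in [3,4]. Vincent [1] studied $p<1$ with $J=I+1$ and $\mathbf A$ of full row rank. He called a minimum *singular* if it has a zero entry. Using the regular polygon, he showed that the global minimum can be non-singular when $p>p_{\rm crit}(J)$, where $p_{\rm crit}(N)$ is the root of

$$\sum_{j=1}^{N-1}d_j^{\,p}=N,\qquad d_j=2\sin\frac{\pi j}{N}. \tag{2}$$

The left-hand side increases with $p$. He conjectured that the global minimum is always singular when $p<p_{\rm crit}(J)$, tested this numerically for $3\le J\le6$, and based an optimization algorithm on it. He also asked for an extension to $J>I+1$. We know of no earlier proof or disproof of this conjecture for any $J\ge3$. In this article, we prove it for stereo mixtures, show that it is false in general, and determine the asymptotic value of the true threshold.

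Section 2 states the main result and reduces (1) to one complex variable. Section 3 gives an explicit bound and a counterexample. Section 4 establishes the asymptotic formula, and Section 5 concludes.

## 2 The critical exponent

### 2.1 Main result

Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants which may change from line to line.

**Theorem 1.** *Let $I\ge2$ and $N=I+1$. There is a number $p^\star(N)\in(0,1)$ with the following properties.*

*(a) Let $J>I$. If $p<p^\star(N)$, every global minimum of (1) is basic. If $p^\star(N)<p<1$, some instance of (1) with $\mathbf A$ of full row rank has a unique global minimum, with $I+1$ nonzero entries.*

*(b) We have*
$$\frac{2\log\frac N{N-1}}{\log\frac{2N}{N-1}}\le p^\star(N)\le p_{\rm crit}(N). \tag{3}$$
*In particular, $p^\star(3)=p_{\rm crit}(3)=2\log(3/2)/\log3=0.738\ldots$*

*(c) As $N\to\infty$,*
$$p^\star(N)=\frac{8\log N-8\log\log N+O(1)}{N}.$$

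*(d) We have $p^\star(N)<p_{\rm crit}(N)$ for $N=22$ and for all sufficiently large $N$.*

By (a) and (3), the conjecture in [1] for $J=N$ is equivalent to $p^\star(N)=p_{\rm crit}(N)$.

### 2.2 One-dimensional expression

A *$p$-system of size $n$* consists of weights $a_1,\dots,a_n>0$ with sum one and nonzero complex numbers $x_1,\dots,x_n$ such that

$$\sum_{j=1}^n a_j|1-ux_j|^p\ge1\qquad\text{for all }u\in\mathbb C. \tag{4}$$

Differentiating at $u=0$ gives $\sum_ja_jx_j=0$. We define $p^\star(N)$ as the infimum of those $p$ for which a $p$-system of size at most $N$ exists.

**Lemma 1.** *Suppose that $w_j>0$ and $z_j\in\mathbb C\setminus\{0\}$, $1\le j\le n$, satisfy*
$$\sum_jw_j\big(|1-z_k/z_j|^p-1\big)>0\qquad\text{for all }k. \tag{5}$$
*Then a $p$-system of size $n$ exists.*

*Proof.* The function $\mathcal L(u)=\sum_jw_j|1-u/z_j|^p$ has a global minimum $u_0$. Since $\mathcal L(z_k)>\mathcal L(0)$, this minimum differs from every $z_k$. Take $x_j=1/(z_j-u_0)$ and $a_j=w_j|1-u_0/z_j|^p/\mathcal L(u_0)$. □

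The $N$-th roots of unity with equal weights, which form the example in [1], give $p^\star(N)\le p_{\rm crit}(N)<1$.

**Lemma 2.** *If $p<q<1$, every $p$-system is a $q$-system, with strict inequality in (4) for $u\ne0$.*

*Proof.* We use a form of the classical Riesz composition formula. With $\lambda$ denoting area, rotation and scaling give
$$\int_{\mathbb C}\big(|y+z|^p-|y|^p\big)|y|^{q-p-2}\,d\lambda(y)=\kappa|z|^q .$$
The integral converges absolutely because $p<q<1$. Moreover $\kappa>0$, since the mean of $|y+z|^p$ over $|y|=r$ is at least $\max(r,|z|)^p$ by Jensen's formula and Jensen's inequality.

Let $E_p(x)=\sum_ja_j|x-x_j|^p-|x|^p$. This function is continuous, positive at $0$, and nonnegative by (4) with $u=1/x$. Therefore $\kappa E_q(x)=\int E_p(x+y)|y|^{q-p-2}d\lambda(y)>0$ for all $x$. □

*Proof of Theorem 1(a).* Let $\mathbf S$ be a non-basic global minimum. Any $N$ columns of $\mathbf A$ are dependent, so there is a nonzero $\mathbf V\in\ker\mathbf A$ whose support has at most $N$ elements and lies within that of $\mathbf S$. On the support of $\mathbf V$, put $x_j=-V_j/S_j$ and take $a_j$ proportional to $|S_j|^p$. Comparing $\mathbf S$ with $\mathbf S+u\mathbf V$ gives (4). Hence $p\ge p^\star(N)$.

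Conversely, let $p>p^\star(N)$. By Lemma 2, some $p$-system of size $n\le N$ satisfies (4) strictly for $u\neq0$. Put $S_j=a_j^{1/p}$ and $V_j=-x_jS_j$ for $j\le n$, and $S_j=1$ and $V_j=0$ for $n<j\le N$. Choose an $I\times N$ matrix $\mathbf A$ with kernel $\mathbb C\mathbf V$ and let $\mathbf X=\mathbf{AS}$. Then $\mathbf S$ is the unique minimum. Appending $J-N$ zero columns to $\mathbf A$ only pads this minimum with zeros. □

## 3 Explicit results

### 3.1 A lower bound that is exact for stereo mixtures

We need the following inequality of Ivanisvili and Mooney [5, Remark 4.1]:

$$(\alpha+\beta)^r\le\alpha^r+\beta^r+(2^r-2)(\alpha\beta)^{r/2},\qquad \alpha,\beta\ge0,\quad1\le r\le2. \tag{6}$$

*Proof of Theorem 1(b).* Consider a $p$-system of size $n\le N$. Rescale the $x_j$ so that the numbers $b_j=a_j|x_j|^2$ sum to one, and let $c_{jk}=a_ja_k|x_j-x_k|^2$. Since $\sum_ja_jx_j=0$, we have $\sum_{j<k}c_{jk}=1$.

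At $u=1/x_k$, inequality (4) reads $|x_k|^p\le\sum_ja_j|x_k-x_j|^p$. Multiply by $a_k|x_k|^{2-p}$ and sum over $k$. With $r=2/(2-p)\in(1,2)$, this gives

$$1\le\sum_{j<k}\big[(a_jb_k)^{1/r}+(a_kb_j)^{1/r}\big]\,c_{jk}^{\,1-1/r}. \tag{7}$$

Put $s_j=\sqrt{a_jb_j}>0$. Applying successively Hölder's inequality, (6) and $2s_js_k\le s_j^2+s_k^2$, we get

$$\begin{aligned}1&\le\sum_{j<k}\big[(a_jb_k)^{1/r}+(a_kb_j)^{1/r}\big]^r\\
&\le1-\sum_js_j^2+(2^r-2)\sum_{j<k}s_js_k\\
&\le1+\big[(2^{r-1}-1)(N-1)-1\big]\sum_js_j^2 .\end{aligned}$$

Thus $2^{p/(2-p)}\ge N/(N-1)$, which is the lower bound in (3). For $N=3$, equation (2) reads $2\cdot3^{p/2}=3$, so the two bounds coincide. □

For $n=3$, the right-hand side of (7) is a permanent. The above estimate was suggested by the bounds on permanents studied in [6].

### 3.2 Exact optimization by enumeration

Suppose that $\mathbf A$ has full row rank and $p<p^\star(I+1)$. By Theorem 1(a), problem (1) is solved exactly by computing the basic vector associated with each invertible $I\times I$ submatrix and keeping the best one. This requires at most $\binom JI$ candidates, for any $J>I$.

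The lower bound in (3) exceeds $0.738$, $0.586$, $0.487$ and $0.416$ for $I=2,3,4,5$ respectively. Enumeration is therefore exact for up to five channels at the value $p=0.4$ fitted to speech in [1].

### 3.3 A counterexample with 22 sources

*Example 1.* Let $\omega=e^{2i\pi/22}$. For $0\le j\le21$, put $(z_j,w_j)=(\omega^j,1)$ if $j$ is even and $(z_j,w_j)=(e^s\omega^j,w)$ if $j$ is odd. Then (5) holds for some $s,w>0$ and some $p<p_{\rm crit}(22)$.

*Proof.* Since (5) is an open condition, it suffices to treat $p=p_{\rm crit}(22)$. With $d_j$ as in (2), define
$$h(s)=\frac1{11}\sum_{j\text{ odd}}\big(d_j^2+4\sinh^2\tfrac s2\big)^{p/2},\qquad h_0=h(0),\qquad H=\frac1{11}\sum_{j\text{ odd}}d_j^{\,p-2}.$$
Evaluating these finite sums gives the following rounded values.

| $p$ | $\sum_{j=1}^{21}d_j^{\,p}$ | $h_0$ |
|---|---|---|
| 0.246 | 21.9957 | 1.02938 |
| 0.247 | 22.0007 | 1.02955 |

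Hence $0.246<p_{\rm crit}(22)<0.247$. As a function of $p$, $h_0$ is convex, with value $1$ and derivative $(\log2)/11$ at $p=0$. So $h_0$ and $(h_0-1)/p$ both increase with $p$. Also $H=2.168\ldots$ at $p=0.247$, and $d_j\le2$. At $p=p_{\rm crit}(22)$, we therefore have
$$1<h_0<1.030,\qquad (h_0-1)/p>0.119,\qquad H>2^{-0.001}\cdot2.168>2.166 .$$

By (2), conditions (5) reduce to
$$w\big(e^{-ps/2}h(s)-1\big)>h_0-1,\qquad e^{ps/2}h(s)-1>w(h_0-1).$$
For small $s$, a suitable $w>0$ exists whenever the even function $D(s)=(e^{ps/2}h(s)-1)(e^{-ps/2}h(s)-1)$ exceeds $D(0)$. Since $h''(0)=pH$,
$$\frac{2D''(0)}{p^2}=4H\,\frac{h_0-1}p-h_0>4\cdot2.166\cdot0.119-1.030>0 .$$
Thus $D(s)>D(0)$ for small $s>0$. □

By Lemma 1, this proves Theorem 1(d) for $N=22$.

## 4 Asymptotic value of the critical exponent

Throughout this section, $\ell=\log(1/p)$. We show that the smallest size of a $p$-system is $(8\ell+O(1))/p$ as $p\to0$.

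### 4.1 Concentric polygons

**Lemma 3.** *For all sufficiently small $p$, there is a $p$-system of size at most $(8\ell+C)/p$.*

*Proof.* Let
$$\delta=\frac1\ell,\qquad K=\Big\lceil\frac{16\delta(1+\delta)}p\Big\rceil,\qquad M=\Big\lceil\frac{\log(2/p)}{2\delta}\Big\rceil,\qquad\omega=e^{2i\pi/K}.$$
Give the point $e^{k\delta}\omega^j$ the weight $e^{4k\delta}$, for $0\le k\le M$ and $0\le j<K$. The number of points is $K(M+1)\le(8\ell+C)/p$. With $\Phi(\rho)=\frac1K\sum_j|1-\rho\omega^j|^p$, condition (5) becomes
$$R_k:=\sum_{l=0}^Me^{4(l-k)\delta}\big(\Phi(e^{(k-l)\delta})-1\big)>0,\qquad0\le k\le M.$$

Since $\prod_{j\ne0}|1-\omega^j|=K\ge1$, the arithmetic-geometric mean inequality gives $\Phi(1)\ge1-1/K$.

Next, write $(1-\zeta)^{p/2}=1-\sum_{r\ge1}\gamma_r\zeta^r$, where $\gamma_r>0$, $\gamma_1=p/2$ and $\sum_r\gamma_r=1$. Apply the discrete Parseval identity and keep only the frequencies $0$ and $1$ modulo $K$. For $\rho\le e^{-\delta}$, we obtain
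$$\Phi(\rho)\ge(1-\rho^K)^2+\frac{p^2\rho^2}4\ge1+\frac{p^2\rho^2}8,$$
because $e^{-\delta(K-2)}\le p^2/16$ for small $p$. For $\rho\ge e^\delta$, it follows that $\Phi(\rho)=\rho^p\Phi(1/\rho)\ge1+p\log\rho$. Hence

$$\frac{16\delta}pR_k\ge-\frac1{1+\delta}+16\delta^2\sum_{l=1}^kle^{-4l\delta}+2p\delta\sum_{l=1}^{M-k}e^{2l\delta}. \tag{8}$$

Put $t=k\delta$ and $\kappa=(2\delta/\sinh2\delta)^2\le1$. The second term on the right equals $\kappa\big[1-e^{-4t}(1+k(1-e^{-4\delta}))\big]$, which is at least $\kappa-(1+4t)e^{-4t}\ge\kappa-2e^{-2t}$. By comparison with an integral, the third term is at least $p(e^{2M\delta-2t}-1)\ge2e^{-2t}-p$.

The right-hand side of (8) is thus at least $\kappa-p-1/(1+\delta)=\delta-O(\delta^2)>0$, and Lemma 1 applies. □

### 4.2 Regularization of the criterion

We turn to the matching lower bound. In Sections 4.2 and 4.3, we fix a $p$-system of size $n\le9\ell/p$, with $p$ smaller than a suitable absolute constant, and we put $\sigma=p^{10}$. The first step separates the singular points and flattens the criterion around each of them.

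**Lemma 4.** *There are nonzero $y_1,\dots,y_n$ with $\sum_ja_j|y_j|^2=1$ such that the function*
$$G(u)=2p^2|u|^2+\sum_ja_j\Big(\max(|1-uy_j|,\sigma)^p-1+p\operatorname{Re}(uy_j)\Big)$$
*satisfies $G(u)\ge p^2|u|^2$ on $\mathbb C$, and $G\ge a_k\sigma^p$ on each disc $D_k=\{u:|1-uy_k|\le\sigma\}$.*

*Proof.* Let $g(\zeta)=|1-\zeta|^p-1+p\operatorname{Re}\zeta$. By (4) and $\sum_ja_jx_j=0$, we have $\sum_ja_jg(vx_j)\ge0$ for all $v$.

Write $\rho=|\zeta|$. For $\rho\le1/2$, Taylor's formula gives $|\nabla g|\le C\rho$. For $\rho\ge1/2$, we use
$$\rho\,\partial_\rho g=\tfrac p2(\rho^2-1)|1-\zeta|^{p-2}+\tfrac p2|1-\zeta|^p+p\operatorname{Re}\zeta .$$
The first term has the sign of $\rho-1$ and the others are bounded in modulus by $C\rho^2$. Integrating along a ray, we get
$$g(\zeta')\ge g(\zeta)-C\eta|\zeta'|^2 \tag{9}$$
whenever $\zeta$ and $\zeta'$ have the same argument, $|\zeta|$ lies between $1$ and $|\zeta'|$, and $\big|\log|\zeta'/\zeta|\big|\le\eta\le1$.

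Order the $x_j$ by nondecreasing modulus. Put $\varepsilon=p^5$, $y_j=e^{j\varepsilon}x_j$ and $F(u)=\sum_ja_jg(uy_j)$. Let $\chi:\mathbb R\to\mathbb R$ interpolate linearly between the values $\chi(\log|y_j|)=\log|x_j|$, with slope one beyond the extreme nodes. All its slopes lie in $[0,1]$, and $0\le s-\chi(s)\le n\varepsilon$ for all $s$.

Given $u\ne0$, choose $v$ with the same argument and with $-\log|v|=\chi(-\log|u|)$. Then $\log|vx_j|=\chi(\log|y_j|)-\chi(-\log|u|)$ lies between $0$ and $\log|uy_j|$, and within $n\varepsilon$ of the latter. Summing (9) with $\zeta=vx_j$ and $\zeta'=uy_j$ gives
$$F(u)\ge-Cn\varepsilon|u|^2\sum_ja_j|y_j|^2 .$$
This inequality is preserved when all $y_j$ are multiplied by a common factor, so we may normalize $\sum_ja_j|y_j|^2=1$. Then $F(u)\ge-p^3|u|^2$, which proves the first claim.

For $u\in D_k$ and $j\ne k$, the separation of the moduli gives $|1-uy_j|\ge\varepsilon/2$, hence $|\nabla g(uy_j)|\le C|uy_j|/\varepsilon$. Also $a_k|y_k|\le1/|y_k|$. The gradient of $F(u)-a_k|1-uy_k|^p$ on $D_k$ is therefore bounded by $C/(\varepsilon|y_k|)$. Since $D_k$ has center $1/y_k$ and radius $\sigma/|y_k|$,
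$$F(u)-a_k|1-uy_k|^p\ge F(1/y_k)-Cp^5|y_k|^{-2}\ge-p^2|u|^2\qquad\text{on }D_k .$$
The second claim follows from $G\ge2p^2|u|^2+F-a_k|1-uy_k|^p+a_k\sigma^p$. □

### 4.3 A differential inequality

Write $u=e^{t+i\theta}$, and let a bar denote the mean over $\theta$. Define
$$W=\frac G{p^2|u|^2},\qquad\psi=\log W\ge0,\qquad f(t)=\overline\psi,\qquad Q(t)=\overline{(\partial_\theta\psi)^2}.$$
By the Cauchy-Schwarz inequality,
$$|\psi-f|\le\pi\sqrt Q. \tag{10}$$

From now on, $b_k=a_k|y_k|^2$ and $t_k=-\log|y_k|$. We call $k$ *heavy* if $b_k\ge p^{1.1}$. The remaining $b_k$ sum to at most $9\ell p^{0.1}$.

We use standard properties of subharmonic functions [7]. The derivation of (14) below follows the classical logarithmic energy estimate, as in Moser [8].

**Lemma 5.** *The derivative $f'$ is locally absolutely continuous. There is a function $m\ge0$ with $\int_{\mathbb R}m\le pn+1$ such that, almost everywhere,*
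$$f''+(f'+2)^2+\tfrac12Q\le C_1e^{-f}+m,\qquad C_1=12e^{\pi\sqrt{24}}. \tag{11}$$

*Proof.* The function $G$ is locally Lipschitz and subharmonic on $\mathbb C$. If $\nu_k$ is the uniform probability measure on $\partial D_k$, then
$$\Delta G=p^2\Big(8+\sum_kb_k|1-uy_k|^{p-2}\mathbf 1_{u\notin D_k}\Big)d\lambda+2\pi p\sigma^p\sum_ka_k\nu_k .$$

We pass to the coordinates $(t,\theta)$, in which $d\lambda=|u|^2dt\,d\theta$. The terms with $|1-uy_k|\ge1/2$ contribute at most $4$ to the sum in parentheses. By Lemma 4, in the sense of measures,
$$\Delta\log G+|\nabla\log G|^2\,dt\,d\theta=\frac{\Delta G}G\le12e^{-\psi}dt\,d\theta+\mu, \tag{12}$$
where $\mu=\sum_k(2\pi p\,\nu_k+\mu_k)$ and
$$\mu_k=b_k|1-uy_k|^{-2}e^{-\psi}\,\mathbf 1_{\sigma<|1-uy_k|<1/2}\,dt\,d\theta .$$
Let $\Gamma_k(r)$ be the circle $|1-uy_k|=r$. The total mass of $\mu_k$ satisfies
$$\|\mu_k\|\le8\pi b_k\int_\sigma^{1/2}\exp\Big(-\min_{\Gamma_k(r)}\psi\Big)\frac{dr}r. \tag{13}$$
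In particular $\|\mu_k\|\le C\ell b_k$, so $\|\mu\|\le C\ell$.

Given $s\in\mathbb R$, test (12) against $\xi(t-s)^2$, where $\xi$ is a fixed smooth cutoff equal to one on $[-1,1]$. Integrate by parts and use $2|\xi\xi'||\nabla\log G|\le\frac12\xi^2|\nabla\log G|^2+2\xi'^2$. Since $\log G=\psi+2t+2\log p$, we obtain
$$\int_{|t-s|\le1}|\nabla\psi|^2\,dt\,d\theta\le C\ell\qquad\text{for all }s. \tag{14}$$

This allows us to improve the bound on $\|\mu\|$. Let $k$ be heavy and $\sigma<r<1/2$. By the maximum principle, $\max_{\Gamma_k(r)}G\ge G(1/y_k)\ge a_k\sigma^p\ge a_k/2$. Hence
$$\max_{\Gamma_k(r)}\psi\ge\log(cb_k/p^2)\ge0.8\ell .$$
If moreover $\min_{\Gamma_k(r)}\psi\le0.4\ell$, then $\int_0^{2\pi}(\partial_\varphi\psi)^2d\varphi\ge c\ell^2$, where $\varphi$ is the angle on $\Gamma_k(r)$.

All these circles lie in $|t-t_k|\le1$, and the Dirichlet integral is conformally invariant. By (14), the radii for which $\min_{\Gamma_k(r)}\psi\le0.4\ell$ thus have $dr/r$-measure at most $C/\ell$. Now (13) gives $\|\mu_k\|\le Cb_k(1/\ell+\ell p^{0.4})$. The non-heavy indices contribute at most $C\ell^2p^{0.1}$ in total. For small $p$, we conclude that $\|\mu\|\le2\pi(pn+1)$.

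The projections of $\mu$ and $\Delta G/G$ onto the $t$-axis are absolutely continuous. Let $m$ be the density of the projection of $\mu/2\pi$. Averaging (12) over $\theta$ shows that $f''$ is locally integrable and, by Jensen's inequality, that
$$f''+(f'+2)^2+Q\le12\,\overline{e^{-\psi}}+m .$$
If $Q\ge24$, then $12\overline{e^{-\psi}}\le Q/2$. Otherwise $12\overline{e^{-\psi}}\le C_1e^{-f}$ by (10). This proves (11). □

### 4.4 Minimal size of a system

**Lemma 6.** *Every $p$-system has size $n\ge(8\ell-C)/p$.*

*Proof.* We may assume that $p$ is small and $n\le9\ell/p$, since otherwise the claim holds with $C$ large enough. We show that $f$ takes large values, and then use (11) to bound $pn$ from below.

*Step 1: large values of $f$.* For $l\in\mathbb Z$, let $T_l=[l+2,l+3]$ and let $B_l$ be the sum of the $b_k$ with $t_k\in[l,l+1)$. Let $\mathcal H$ be the set of those $l$ for which one of these $k$ is heavy. Then $\sum_{l\in\mathcal H}B_l\ge1/2$.

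The inequality $x^p-1\ge p\log x$ and Jensen's formula give $\overline G(t)\ge p\sum_ka_k\max(t-t_k,0)$. Since $a_k=b_ke^{2t_k}$, we deduce with (10) that
$$cB_l/p\le\overline W\le e^{f+\pi\sqrt Q}\qquad\text{on }T_l . \tag{15}$$

As $G$ is nonnegative and subharmonic, it is dominated by its Poisson integral, so $a_k/2\le G(1/y_k)\le C\,\overline G(t)$ for $t\ge t_k+1$. For $l\in\mathcal H$, this gives $\overline W\ge cp^{-0.9}$ on $T_l$. By (14), $\int_{T_l}(Q+f'^2)\le C\ell$. Apply the upper bound in (15) at a point of $T_l$ where $Q\le C\ell$, and integrate $f'$ from that point. We obtain
$$f\ge0.9\ell-C\sqrt\ell\ge0.8\ell\qquad\text{on }T_l,\quad l\in\mathcal H. \tag{16}$$

*Step 2: integration of (11).* Let $f_0=\log C_1$. We have $f\le\log\overline W$, and $\overline W$ tends to $9/4$ at $-\infty$ and to $2$ at $+\infty$. The open set $\{f>f_0\}$ is therefore bounded.

Suppose that $f(s)=f_0$. Since $f\ge0$, the mean value theorem gives a point of $[s-1,s]$ where $f'\le f_0$ and a point of $[s,s+1]$ where $f'\ge-f_0$. As $f''\le C_1+m$,
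$$f'(s)\le C+\int_{s-1}^sm,\qquad-f'(s)\le C+\int_s^{s+1}m. \tag{17}$$
If also $f(s')=f_0$ with $s'\ge s$, then $f'(s')-f'(s)\le C+\int_s^{s'}m$. This follows from (17) when $s'-s\ge2$, and directly from $f''\le C_1+m$ otherwise.

Let $U$ be the union of one or two components of $\{f>f_0\}$, and integrate (11) over $U$. The term $4f'$ integrates to zero. By the preceding estimates, $-\int_Uf''\le C+\int_{\mathbb R\setminus U}m$. Hence
$$\int_U\big(f'^2+4-e^{f_0-f}+\tfrac12Q\big)\,dt\le pn+C. \tag{18}$$

*Step 3: contribution of one component.* Let $U_0$ be a component, and put
$$h=\max_{U_0}f,\qquad\Theta=\int_{U_0}\big(e^{f-h}+\tfrac12Q\big)dt .$$
The function $w(s)=e^{f_0-s}+e^{s-h}$ takes values in $[0,2]$ on $[f_0,h]$, and its integral there is at most $2$. On $U_0$, we thus have
$$f'^2+4-w(f)\ge2|f'|\sqrt{4-w(f)}\ge\big(4-w(f)\big)|f'| .$$
Since $f$ travels from $f_0$ to $h$ and back, the contribution of $U_0$ to the left-hand side of (18) is at least
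$$2\int_{f_0}^h\big(4-w(s)\big)ds+\Theta\ge8h+\Theta-C. \tag{19}$$

*Step 4: conclusion.* Two components with $h\ge0.8\ell$ would give $12.8\ell\le9\ell+C$ by (18) and (19), which is false for small $p$. By (16), all the intervals $T_l$ with $l\in\mathcal H$ therefore lie in a single component $U_0$. For this component, $8h+\Theta\le pn+C$.

For $l\in\mathcal H$, take logarithms in (15) and integrate over $T_l$. The inequalities of Jensen and Cauchy-Schwarz give
$$cB_l/p\le e^{\pi\sqrt{2\Theta}}\int_{T_l}e^f\,dt .$$
Summing over $l\in\mathcal H$, we get
$$c/p\le\Theta\,e^{h+\pi\sqrt{2\Theta}}\le Ce^{h+\Theta/8}.$$
Thus $8\ell\le8h+\Theta+C\le pn+C$. □

*Proof of Theorem 1(c) and (d).* Consider the increasing function $\Lambda(p)=pN-8\log(1/p)$. By Lemma 6, no $p$-system of size at most $N$ exists if $\Lambda(p)<-C$. By Lemma 3, one exists if $p$ is small and $\Lambda(p)\ge C$. For fixed $\gamma\in\mathbb R$ and $N\to\infty$,
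$$\Lambda\Big(\frac{8\log N-8\log\log N+\gamma}N\Big)=\gamma+8\log8+o(1).$$
Taking $\gamma$ to be a large positive and then a large negative constant proves (c).

For (d), note that $\sum_j\log d_j=\log N$. Also $\sum_j\log^2d_j\le CN$, because $4\min(j,N-j)/N\le d_j\le2$. Using $e^x\le1+x+x^2$ for $x\le1$ in (2), we find that $p=p_{\rm crit}(N)$ satisfies $1\le p\log N+Cp^2N$. Hence $p_{\rm crit}(N)\ge c/\sqrt N$, which exceeds $p^\star(N)$ for large $N$ by (c). The case $N=22$ is Example 1. □

## 5 Conclusion

The exponent below which complex $l_p$ minimization always returns basic vectors depends only on the number $I$ of channels. For stereo mixtures, it equals the value $2\log(3/2)/\log3$ conjectured in [1], whatever the number $J\ge3$ of sources. For large $I$, it is asymptotic to $8\log I/I$, a value attained by a family of concentric polygons and much smaller than that of a single polygon. The exact value of $p^\star(N)$ for $N\ge4$ remains open, as does the smallest $N$ for which the conjecture fails, which lies between $4$ and $22$.
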